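# The Critical Number of Random Milestones for Combining Gaussian Local Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous Markov Decision Process (MDP) can be reduced to a finite one by sampling $n$ milestones, simulating each local controller until it leaves a Voronoi cell, and optimizing the assignment of controllers to cells. The reduction forgets the position of the system inside its cell. We ask whether the optimizer can exploit the resulting bias. We consider controllers on the $d$-dimensional torus with time step $\Delta$, Lipschitz drifts and costs, and constant nondegenerate Gaussian noise. Transition probabilities are exact, and $n$ is polynomial in $1/\Delta$ and at least $\Delta^{-d/2-\varepsilon}$, so that cells are smaller than one step. When two controllers have different noise covariances, we show that the answer changes at
$$n_*=\Delta^{-d/2-d/(d+4)}.$$
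If $n/n_*\to\infty$, the planned cost is asymptotically correct and the policy is asymptotically optimal. The best earlier sufficient condition known to us is $n\gg\Delta^{-d}$. If $n/n_*\to0$, the planned cost from every state converges to the smallest cost rate in the whole space, as though travel were instantaneous. In an example, the policy then has true cost at least nearly 1, although its planned cost and the optimal cost are both near 0.

## 1 Introduction

Planning in a continuous space usually begins with a finite model. The planner then searches this model for the cheapest behavior, and it profits from the errors of the model as readily as from the real dynamics. An error that averages out under a fixed controller may therefore become serious when several controllers are combined.

Guestrin and Ormoneit [5] proposed a simple way to combine local controllers in a discounted MDP. Random milestones define a Voronoi partition. Each controller is simulated from a uniform point of a cell until it enters another cell, and the resulting finite MDP is solved. They point out that this procedure is biased, since it ignores the motion within the new cell, but they do not analyze the bias. Their robust variants address a different error, that of using finitely many simulations. We ask how many milestones make the bias harmless, and what the planner does when it has fewer.

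Finite approximations of noisy control problems have a long history. Kushner and Dupuis [11] prove convergence for chains that match the local mean and covariance of the dynamics. Rust [14] samples states at random and weights them by the transition density. Huynh, Karaman and Frazzoli [7] also use random states, with a time step much larger than $n^{-1/d}$. Closest to our setting, Bayraktar and Kara [1] bound the loss from state aggregation by a multiple of the cell diameter divided by the time step $\Delta$. This bound vanishes only if $n\gg\Delta^{-d}$; see [2] for more recent convergence results. These works allow more general dynamics than ours and give sufficient conditions. Javeed and Milz [8] study how the error from sampling the *noise* behaves as the time step shrinks. Here the noise law is exact, and only the partition is random.

We obtain a necessary and sufficient condition, for Gaussian controllers on a torus and polynomially many cells that are smaller than one step. Forgetting the position within a cell adds a small, rapidly varying drift to the model. We show that its typical speed is
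$$\eta=(n_*/n)^{1/2+2/d}.$$
Under any one controller this drift cancels to leading order. Two controllers with different noise covariances, however, feel different drifts. By switching between them, the planner can move *in its model* at a speed of order $\eta$ in any direction. The method is therefore consistent when $\eta\to0$ (Theorem 3.1), and its value function collapses to a constant when $\eta\to\infty$ (Theorem 3.3).

The mechanism resembles Parrondo's paradox [6], in which alternating between losing games wins. Our proofs use correctors from homogenization [4], stabilization arguments from stochastic geometry [13], and Krylov's occupation estimates [9, 10].

## 2 Local controllers on a random partition

In this section we express the bias as a drift and determine its size. We begin with the model.

**Control problem:** The state space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge1$, and functions on $\mathbb T$ are viewed as periodic functions on $\mathbb R^d$. There are finitely many controllers $a$. A step of controller $a$ from $x$ costs $\Delta c_a(x)$ and leads to
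$$x+\Delta f_a(x)+\sqrt\Delta\,\Sigma_a^{1/2}\xi,\qquad \xi\sim N(0,I).$$
The functions $f_a,c_a$ are Lipschitz, and the matrices $\Sigma_a$ are constant and positive definite. The discount factor is $\alpha=1-\Delta$, so a total cost is a weighted average of cost rates. We write $P_a$ for the transition operator, $V^\pi$ for the true cost of a policy $\pi$, and $V^*$ for the optimal cost.

**Milestone MDP:** Sample $n$ milestones independently and uniformly. Given a Voronoi cell $K$ and a controller $a$, start at a uniform point of $K$ and let $\tau$ be the first time outside $K$. The *planned cost* $\hat V$ is constant on cells and solves
$$\hat V(K)=\min_a E\Big[\sum_{t<\tau}\alpha^t\Delta c_a(x_t)+\alpha^\tau\hat V(x_\tau)\Big].\tag{1}$$
Let $\hat\pi$ assign any minimizing controller to each cell. This is the method of [5, Sec. 3.1] in the limit of infinitely many simulations. (The transition weights there carry the factor $\alpha^{\tau-1}$; we include the remaining factor $\alpha$ in (1).)

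**Scales:** We let $\Delta\to0$ and assume throughout that, for some fixed $\varepsilon\in(0,1)$,
$$\Delta^{-d/2-\varepsilon}\le n\le\Delta^{-1/\varepsilon}.\tag{2}$$
A step has length of order $r=\sqrt\Delta$, and a cell has width of order $h=n^{-1/d}$. In these terms,
$$\eta=h^{2+d/2}\,r^{-3-d/2}.$$
The proofs also use
$$\ell=\log^2(1/\Delta),\qquad \bar h=2\sqrt d\,\ell h,\qquad R=\Delta^{-\varepsilon/(8d)},\qquad s=Rr.$$
Here $\bar h$ will bound the cell diameters, and $s$ is the radius over which we average. Error terms are controlled by
$$h/r\le R^{-8},\qquad r\le R^{-4},\qquad \eta r\le R^{-16},\qquad \ell=R^{o(1)}.$$

**Conventions:** A quantity is *negligible* if it is $O(\Delta^m)$ for every $m$. An event holds *with overwhelming probability* if its complement has negligible probability. The positive constants $C,\kappa$ may change from line to line and do not depend on $\Delta$ or $n$. Error terms are uniform over states and policies.

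### 2.1 A one-step form of the milestone MDP

Let $\nu_{K,a}$ be the measure $E\sum_{t<\tau}\alpha^t\delta_{x_t}$ on $K$, normalized to have mass one.

**Lemma 2.1** *Equation (1) is equivalent, with the same minimizers, to*
$$\hat V(K)=\min_a\nu_{K,a}(\Delta c_a+\alpha P_a\hat V).$$
*If $K$ has diameter at most $\bar h$, the density of $\nu_{K,a}$ relative to the uniform law on $K$ is $1+O(\zeta)$, where $\zeta=(\bar h/r)^{d+2}+\bar h+\Delta$. If also $\Sigma_a=\Sigma_b$, then $d\nu_{K,a}/d\nu_{K,b}=1+O(\bar h+\Delta)$.*

**Proof:** By telescoping, the expectation in (1) minus $\hat V(K)$ equals
$$E\sum_{t<\tau}\alpha^t(\Delta c_a+\alpha P_a\hat V-\hat V)(x_t).$$
Normalization does not change the sign of this expression, which proves the equivalence.

Suppose that $f_a=0$. The transition density between points of $K$ is then a constant of order $r^{-d}$ times $1+O(\bar h^2/r^2)$. The term $t=0$ of the occupation measure is uniform. The other terms have total mass $O((\bar h/r)^d)$, and their density is constant up to a factor $1+O(\bar h^2/r^2)$. The normalized density is thus $1+O((\bar h/r)^{d+2})$.

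Restoring the drift multiplies the transition density on $K$ by $1+O(\bar h+\Delta)$. The terms of the occupation density decay geometrically in $t$, so their sum changes by a factor of the same form. ∎

Note that
$$\zeta\bar h=o(\eta\Delta)+o(\Delta).\tag{3}$$

Lemma 2.1 identifies $\hat V$ as the optimal cost of the following *planner's process* $X_t$, which we lift to $\mathbb R^d$. Choose $a_t$ on the basis of the past. Replace $X_t$ by a sample from $\nu_{K,a_t}$, where $K$ is its cell. From the new point, take and pay for one true step, arriving at $X_{t+1}$. The policy $\hat\pi$ is optimal for this process.

### 2.2 The displacement field

Let $z(y)$ be the vector from $y$ to the centroid of its cell. It approximates the mean displacement caused by resampling. A *kernel* is a finite linear combination of centered nondegenerate Gaussian densities. For a kernel $k$, put
$$k_r(x)=r^{-d}k(x/r),\qquad Z_k=\frac{k_r*z}{\eta\Delta}.$$
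We write $g_a$ for the density of $N(0,\Sigma_a)$ and $Z_a$ for $Z_{g_a}$. Let $q=2d+2$.

**Lemma 2.2** *Fix finitely many kernels. With overwhelming probability, all cells have diameter at most $\bar h$, and the following hold for each of these kernels $k$, every ball $B$ of radius $s$ and every unit vector $p$:*

*(a) $|Z_k|+r|\nabla Z_k|\le R$ everywhere;*

*(b) $(\operatorname{avg}_B|Z_k|^q)^{1/q}\le C_d\|\nabla k\|_2+o(1)$;*

*(c) $\operatorname{avg}_B(p\cdot Z_k)^2\ge\gamma_d^2\|p\cdot\nabla k\|_2^2-o(1)$.*

*The constants $C_d$ and $\gamma_d\ne0$ depend only on $d$.*

**Proof:** We may use a Poisson process of intensity $n$, since conditioning on exactly $n$ points multiplies failure probabilities by $O(\sqrt n)$. Set $z=0$ if there are no points. In all cases $|z|\le\sqrt d$.

*Step 1: locality.* Let $Q$ be a cube with center $y$ and side at most $h$. Let $\rho\ge10\sqrt d\,h$ be the least number such that every $v\in\mathbb T$ has a milestone outside $Q$ within distance $\max(\rho,|v-y|)/10$. Cover $B(y,th)$ and each dyadic annulus around it by boundedly many balls whose radius is a small fixed fraction of its size. If $\rho>th$, one of these balls has no milestone outside $Q$. Hence
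$$P(\rho>th)\le Ce^{-\kappa t^d}\qquad(t\le1/h).$$

Suppose that $\rho\le1/10$, and alter the milestones in $Q$ arbitrarily. Points outside $B(y,\rho)$ keep their nearest milestone. Points inside it have their nearest milestone within $1.1\rho$ of $y$, and such a milestone owns no point outside $B(y,2\rho)$. So all altered cells lie in $B(y,2\rho)$. On each cell $K$ we have $\int_Kz=0$ and $\int_K(v-y)\cdot z(v)\,dv=-\int_K|z|^2$. The change $Dz$ is therefore supported in $B(y,2\rho)$ and satisfies
$$|Dz|\le8\rho,\qquad\int Dz=0,\qquad\int(v-y)\cdot Dz(v)\,dv=-D\!\int_{\mathbb T}|z|^2.\tag{4}$$
In the moment estimates below, the event $\rho>\bar h$ and the tails of $k_r$ outside one period contribute negligibly, and we omit them.

*Step 2: upper moments.* Let $F=(k_r*z)(0)$. Stationarity and $\int_{\mathbb T}z=0$ give $EF=0$. Tile $\mathbb T$ by equal cubes with side in $[h/2,h]$ and centers $y_j$. Let $F^{(j)}$ be the result of resampling cube $j$. By (4),
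$$|F-F^{(j)}|\le C\rho_j^{d+2}\sup_{B(y_j,2\bar h)}|\nabla k_r|.$$
Apply the Burkholder and Minkowski inequalities to the martingale that reveals one cube at a time. For every $m\ge2$ this gives
$$\|F\|_{L^m}^2\le C\sum_j\|F-F^{(j)}\|_{L^m}^2\le C\,h^{d+4}r^{-d-2}\big(\|\nabla k\|_2^2+o(1)\big),$$
with $C$ depending only on $d$ and $m$. Since $h^{d+4}r^{-d-2}=(\eta\Delta)^2$,
$$\|Z_k(0)\|_{L^m}\le C\|\nabla k\|_2+o(1).\tag{5}$$
The same argument applies to the derivatives of $k$. Now use Markov's inequality, with $m$ large, on a net of polynomial size. All these fields have Lipschitz constants polynomial in $1/\Delta$, so (a) follows.

*Step 3: variance.* Let $D_y$ denote the change caused by adding a milestone at $y$, and let $S(n)=E\int_{\mathbb T}|z|^2$. Two standard facts about Poisson processes [12, Chs. 18–19] are
$$\operatorname{Var}(p\cdot F)\ge n\int_{\mathbb T}(p\cdot ED_yF)^2dy,\qquad S'(n)=ED_y\!\int_{\mathbb T}|z|^2,$$
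where the last expression does not depend on $y$.

By the symmetries of the cube, $E\int D_yz(v)(v-y)^\top dv$ is a multiple of the identity. By (4), its trace is $-S'(n)$. Expanding the even function $k_r$ around $y$ gives
$$ED_yF=-\frac{S'(n)}d\nabla k_r(y)+O\Big(h^{d+3}\sup_{B(y,2\bar h)}|\nabla^2k_r|\Big).$$

Rescale space by $1/h$ and couple the milestones with a unit Poisson process on $\mathbb R^d$. By Step 1, the effect of an added point on $\int|z|^2$ agrees in the two processes with probability tending to one, and has bounded second moment. Thus $-n^{1+2/d}S'(n)/d$ tends to a limit $\gamma_d$ as $n\to\infty$.

If $\gamma_d$ were zero, integrating from $n$ to $\infty$ would give $S(n)=o(n^{-2/d})$. This is impossible. A ball minimizes the second moment among sets of given volume, so every partition into $j$ cells has $\int|z|^2\ge\kappa\sum_K|K|^{1+2/d}\ge\kappa j^{-2/d}$. Hence $\gamma_d\ne0$, and the variance inequality yields
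$$E(p\cdot Z_k(0))^2\ge\gamma_d^2\|p\cdot\nabla k\|_2^2-o(1).\tag{6}$$

*Step 4: spatial averages.* Tile $\mathbb T$ by cubes with side in $[\ell h/2,\ell h]$, and condition on all of them being occupied. This event has overwhelming probability, so moments change negligibly. The cubes remain independent. Cells now have diameter at most $\bar h$, and $z(v)$ depends only on the milestones within $2\bar h$ of $v$.

Truncating $k_r$ at radius $\ell r$ changes $Z_k$ negligibly. After truncation, the restrictions of $Z_k$ to sets at mutual distance at least $3\ell r$ are independent. Let $\Phi$ be either $|Z_k|^q$ or a product of two coordinates of $Z_k$. A grid of side $3\ell r$ cuts $B$ into $O((R/\ell)^d)$ pieces, which fall into $2^d$ classes of independent pieces. By (5) and Burkholder's inequality, the deviation of $\operatorname{avg}_B\Phi$ from its mean has $L^m$ norm $O((\ell/R)^{d/2})$ for every $m$.

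With overwhelming probability, the deviation is therefore $O(R^{-1/4})$ on a polynomial net of centers, and hence at all centers. Now (5) and (6) give (b) and (c). ∎

From here on we fix milestones that satisfy Lemma 2.2 for the kernels in use. Expectations refer to the motion.

### 2.3 Time spent in a set

A policy could try to seek out or avoid the places where $Z_k$ is large. Two estimates of Krylov limit its ability to do so. Let $Y$ be an Itô process in dimension $d\ge2$ with bounded drift and bounded, uniformly positive definite covariance. Let $T$ be its exit time from $B=B(Y_0,\sigma)$, where $\sigma\le\sqrt d$. For Borel $\varphi\ge0$ and Borel $\Gamma\subset B$,
$$E\int_0^T\varphi(Y_v)\,dv\le C\sigma^2(\operatorname{avg}_B\varphi^d)^{1/d},\qquad E\int_0^T1_\Gamma(Y_v)\,dv\ge\kappa\sigma^2\Big(\frac{|\Gamma|}{|B|}\Big)^C.\tag{7}$$
Also $P(T>t\sigma^2)\le Ce^{-\kappa t}$. The constants depend only on $d$ and the bounds on the coefficients. The upper bounds are Theorem 1.1 and Corollary 2.7 of [9], and the lower bound is from [10]. For $d=1$ we append an independent Brownian coordinate.

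**Lemma 2.3** *Let $y_{t+1}=y_t+\Delta b_t+r\Sigma_{a_t}^{1/2}\xi_t$, where $a_t$ and $b_t$ are chosen before $\xi_t$ and $|b_t|\le\max_a\|f_a\|_\infty$. Let $s\le\sigma\le\sqrt d$.*

*(i) If $\varphi\ge0$ has $(\operatorname{avg}_B\varphi^q)^{1/q}\le A$ on every ball of radius $\sigma$, and $N\ge\sigma^2/\Delta$, then $\frac1N\sum_{t=1}^NE\varphi(y_t)\le CA$.*

*(ii) For each $\delta>0$ there are $L\ge1$ and $\kappa>0$ with the following property. If $\Gamma$ fills a fraction $\delta$ of $B(y_0,\sigma)$ and $N=\lceil L\sigma^2/\Delta\rceil$, then $\frac1N\sum_{t=1}^NP(y_t\in\Gamma)\ge\kappa$.*

**Proof:** Interpolate the sequence by an Itô process $Y$ whose coefficients are constant during each step.

For (i), let $\tilde\varphi$ be the convolution of $\varphi$ with a centered Gaussian of covariance $C\Delta I$, where $CI\succeq2\Sigma_a$ for all $a$. By Jensen's inequality, $\tilde\varphi$ satisfies the same hypothesis. Comparing conditional Gaussian densities gives
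$$E\varphi(y_{t+1})\le CE\tilde\varphi(Y_{(t+\beta)\Delta})\qquad(0\le\beta\le1).$$
Integrate over $\beta$ and apply (7) between successive exits from balls of radius $\sigma$. Each such excursion lasts at least $\kappa\sigma^2$ with conditional probability at least $1/2$. The expected number begun before time $N\Delta$ is therefore $O(N\Delta/\sigma^2)$, which proves (i).

For (ii), use (7) and the tail bound on $T$ to choose $L$ so that $Y$ spends expected time at least $\kappa\sigma^2$ in $\Gamma$ before time $L\sigma^2$. Discard the first and last fraction $\beta_0$ of each step, with $\beta_0$ small enough that half of this bound remains. For $\beta\in[\beta_0,1-\beta_0]$, the conditional density of $Y_{(t+\beta)\Delta}$ is at most a constant times that of $y_{t+1}$. This proves (ii). ∎

Deleting the resampling jumps from the planner's process leaves a sequence $y_t$ of this form, with $|X_t-y_t|\le t\bar h$. For $t=O(R^2)$ this distance is $o(r/R)$, so Lemma 2.2(a) gives $Z_k(X_t)=Z_k(y_t)+o(1)$. Apply Lemma 2.3(i) with $\sigma=s$. For every start, every policy and $R^2\le N=O(R^2)$, we obtain
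$$\frac1N\sum_{t<N}E|Z_k(X_t)|\le C\|\nabla k\|_2+o(1),\tag{8}$$
where $C$ does not depend on $k$. The term $t=0$ contributes at most $R/N$.

### 2.4 The bias as a drift

For a Lipschitz function $u$ on $\mathbb R^d$ with bounded, Hölder continuous second derivatives, define
$$\mathcal L_au=f_a\cdot\nabla u+\tfrac12\operatorname{tr}(\Sigma_a\nabla^2u),\qquad H_a^u=c_a+\mathcal L_au-u,$$
$$|u|_*=\|\nabla u\|_\infty+s^\theta\|\nabla^2u\|_{C^\theta}.$$
Here $\theta>0$ is a small fixed exponent with $s^{-\theta}\le R$. Taylor's formula gives
$$\Delta c_a+\alpha P_au-u=\Delta\big(H_a^u+o(|u|_*)\big).\tag{9}$$
Let $\Pi$ denote averaging over cells. For $x\in K$, define the residual
$$e_a(x)=\Delta^{-1}\big[\nu_{K,a}(\Delta c_a+\alpha P_a\Pi u)-\Pi u(x)\big].$$
Telescoping shows that, for any policy started at $x$,
$$\text{true cost}=u(x)+E\sum_t\alpha^t\Delta H^u_{a_t}(x_t)+o(|u|_*),\tag{10}$$
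$$\text{cost in the planner's process}=\Pi u(x)+E\sum_t\alpha^t\Delta e_{a_t}(X_t).\tag{11}$$

**Lemma 2.4** *The residual satisfies*
$$e_a(x)=H_a^u(x)+\eta\nabla u(x)\cdot Z_a(x)+o(\eta)|\nabla u(x)|+o(|u|_*)+O(\bar h\operatorname{Lip}c_a).$$

**Proof:** Write $\nu=\nu_{K,a}$ and split
$$\Delta e_a=\nu(\Delta c_a+\alpha P_au-u)+(\nu u-\Pi u)+\alpha\,\nu P_a(\Pi u-u).$$
By (9), the first term is $\Delta H_a^u(x)$ up to the stated errors. The second is $O(\zeta\bar h|\nabla u(x)|+\bar h^2\|\nabla^2u\|_\infty)$, which is covered by (3) and $R\bar h^2=o(\Delta)$.

For the third term, fix $y\in K$. Let $g$ be the density of a step from $y$, whose mean is $y'=y+\Delta f_a(y)$. Write $u(v)=\nabla u(x)\cdot v+\tilde u(v)$. The linear part contributes exactly $\eta\Delta\nabla u(x)\cdot Z_a(y')$ to $P_a(\Pi u-u)(y)$. By Lemma 2.2(a), $\alpha Z_a(y')=Z_a(x)+o(1)$.

Since $\Pi$ is an orthogonal projection, the remainder contributes
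$$\int g\,(\Pi\tilde u-\tilde u)=-\int(g-\Pi g)(\tilde u-\Pi\tilde u).$$
Each factor on the right is at most $\bar h$ times the largest gradient on the cell. As $|\nabla\tilde u(v)|\le|v-x|\|\nabla^2u\|_\infty$, the integral is $O(\bar h^2\|\nabla^2u\|_\infty)=o(\Delta|u|_*)$. ∎

In effect, the planner sees the drift $f_a+\eta Z_a$ in place of $f_a$.

## 3 Theoretical analysis

We now determine the effect of this extra drift on the optimization, on both sides of $n_*$.

### 3.1 More than the critical number of milestones

We use classical regularity theory for uniformly elliptic Bellman equations [3, 15]. The equation $\min_aH_a^U=0$ has a unique classical solution $U$ on $\mathbb T$. For sufficiently small $\theta$,
$$\|U\|_{C^1}\le C\max_a\|c_a\|_\infty,\qquad\|U\|_{C^{2,\theta}}\le C\max_a\|c_a\|_{C^\theta},\tag{12}$$
where $C$ does not depend on the costs.

**Theorem 3.1** *In the model of Section 2, under (2), with overwhelming probability*
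$$\|\hat V-V^*\|_\infty\le C\eta+o(1).$$
*If $n/n_*\to\infty$, then also $\|V^{\hat\pi}-V^*\|_\infty\to0$ in probability.*

**Proof:** We prove the first bound for all uniformly bounded costs with Lipschitz constant $O(1/s)$, even if they depend on $\Delta$ and on the milestones. For such costs, (12) gives $|U|_*=O(1)$.

Since $\min_aH_a^U=0$, equation (10) gives $V^*=U+o(1)$. Insert Lemma 2.4 into (11), and apply (8) on consecutive blocks of $\lceil R^2\rceil$ steps. The cost of any policy in the planner's process is then
$$U(x)+E\sum_t\alpha^t\Delta H^U_{a_t}(X_t)+O(\eta)+o(1).\tag{13}$$
Minimizing over policies proves the first bound.

Now return to the given costs and suppose that $\eta\to0$. Fix $\delta>0$ and let
$$\Gamma=\{x\in\mathbb T:H^U_{\hat\pi(x)}(x)>\delta\}.$$
As $\hat\pi$ is optimal for the planner's process and $H^U_a\ge0$, equation (13) shows that under $\hat\pi$,
$$E\sum_t\alpha^t\Delta1_\Gamma(X_t)=o(1).\tag{14}$$

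We claim that $|\Gamma|<\delta$ for small $\Delta$. Suppose not. Let $\Gamma'$ be the set of $x$ such that $\Gamma$ fills at least a fraction $\delta/2$ of $B(x,r)$. Then $|\Gamma'|\ge\delta/2$. Put
$$\varphi(x)=\big(\operatorname{avg}_{B(x,s)}1_{\Gamma'}-\delta/4\big)_+.$$
This function takes values in $[0,1]$, has Lipschitz constant $O(1/s)$, and has integral at least $\delta/4$.

Consider the auxiliary problem in which every controller has cost rate $\varphi$. Apply Lemma 2.3(ii) to $\{\varphi\ge\delta/8\}$ with $\sigma=\sqrt d$. It shows that the true optimal cost of this problem is at least some $\kappa(\delta)>0$. By the first part of the proof, its optimal planned cost is at least $\kappa(\delta)-o(1)$. In particular, under $\hat\pi$,
$$E\sum_t\alpha^t\Delta\varphi(X_t)\ge\kappa(\delta)-o(1).$$

Whenever $\varphi(X_t)>0$, apply Lemma 2.3(ii) to $\Gamma'$ with $\sigma=s$. In expectation, the planner's process is within distance $r$ of $\Gamma'$ during a fixed fraction of the next $N=O(R^2)$ steps. From such a point, its next step lands in $\Gamma$ with probability bounded below. Hence
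$$\frac1N\sum_{j=1}^{N+1}P(X_{t+j}\in\Gamma)\ge\kappa'(\delta)\,E\varphi(X_t).$$
Multiplying by $\alpha^t\Delta$ and summing contradicts (14), because $\alpha^{N+1}\to1$. This proves the claim.

Finally, apply Lemma 2.3(i) to the true system, with $\sigma=\sqrt d$, on consecutive blocks. Under any policy, the expected discounted time in $\Gamma$ is at most $C\delta^{1/q}+o(1)$. By (10), $V^{\hat\pi}\le U+\delta+C\delta^{1/q}+o(1)$. Since $\delta$ is arbitrary, the theorem follows. ∎

### 3.2 Fewer than the critical number of milestones

The next lemma shows that a planner with two different noise covariances can steer by means of the bias alone.

**Lemma 3.2** *Suppose that $\Sigma_1\ne\Sigma_2$. There are $\kappa_0>0$ and $L\ge1$ such that, for $N=\lceil LR^2\rceil$ and any fixed $\delta>0$, the following hold from every starting point, with overwhelming probability over the milestones.*

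*(a) For every unit vector $p$, some policy using only controllers 1 and 2 achieves*
$$\frac1NE\sum_{t<N}p\cdot Z_{a_t}(X_t)\ge\kappa_0.$$

*(b) Under any single controller $a$, $\ \big|\frac1NE\sum_{t<N}Z_a(X_t)\big|\le\delta$.*

**Proof:** Let $g=(g_1+g_2)/2$ and $\tilde g=(g_1-g_2)/2$. For a fixed integer $J$, define the kernels
$$w=\sum_{j=1}^Jg^{*j},\qquad k=\tilde g+\tilde g*w,$$
where $g^{*j}$ is the $j$-fold convolution. With the plus sign for $a=1$ and the minus sign for $a=2$,
$$g_a+g_a*w-w=g^{*(J+1)}\pm k.$$
By Lemma 2.2(a), the conditional mean of $Z_w(X_{t+1})$ is $Z_{g_{a_t}*w}(X_t)+o(1)$. The terms involving $w$ therefore telescope, with boundary terms at most $2R=o(N)$. We obtain
$$\frac1NE\sum_{t<N}Z_{a_t}(X_t)=\frac1NE\sum_{t<N}\big(Z_{g^{*(J+1)}}\pm Z_k\big)(X_t)+o(1).\tag{15}$$
At each step, choose the controller for which $\pm p\cdot Z_k(X_t)=|p\cdot Z_k(X_t)|$.

Writing $\mathcal F$ for the Fourier transform, we have $\mathcal Fk=\mathcal F\tilde g\sum_{j=0}^J(\mathcal Fg)^j$, and $0<\mathcal Fg<1$ away from the origin. Near the origin, $\mathcal F\tilde g=O(|\omega|^2)$ and $1-\mathcal Fg\ge\kappa|\omega|^2$. Thus
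$$|\mathcal F\tilde g|\le|\mathcal Fk|\le\frac{|\mathcal F\tilde g|}{1-\mathcal Fg}\le Ce^{-\kappa|\omega|^2}.$$
Since $\tilde g\ne0$, Plancherel's theorem gives $\kappa\le\|p\cdot\nabla k\|_2\le\|\nabla k\|_2\le C$, uniformly in $J$ and $p$.

By Lemma 2.2(b,c) and the Paley–Zygmund inequality, $|p\cdot Z_k|$ exceeds a fixed positive constant on a fixed fraction of every ball of radius $s$. Lemma 2.3(ii) then supplies $L$ and $\kappa_0$, independent of $J$ and $p$, such that
$$\frac1NE\sum_{t<N}|p\cdot Z_k(X_t)|\ge3\kappa_0-o(1).$$
By (8), the other term in (15) has size at most $C\|\nabla g^{*(J+1)}\|_2+o(1)$. This norm tends to zero as $J\to\infty$, by dominated convergence on the Fourier side. Choosing $J$ large proves (a).

For (b), repeat the computation with $g=g_a$ and $k=0$, and choose $J$ large in terms of $\delta$. ∎

**Theorem 3.3** *In the model of Section 2, assume (2) and $\Sigma_1\ne\Sigma_2$.*

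*(a) If $n/n_*\to0$, then for all Lipschitz drifts and costs,*
$$\|\hat V-c_{\min}\|_\infty\to0\ \text{ in probability},\qquad c_{\min}=\min_{x,a}c_a(x).$$

*(b) For all Lipschitz drifts there are Lipschitz costs, independent of $\Delta$ and $n$, such that with overwhelming probability*
$$\|\hat V-V^*\|_\infty\ge\kappa\min(\eta,1)-o(1).$$

**Proof:** Let $u$ be a function on $\mathbb R^d$ whose derivatives of orders one to three are bounded by $\lambda=O(1)$. Divide time into blocks of $N$ steps, with $N$ as in Lemma 3.2.

In a block starting at $x$, we have $E|X_t-x|=O(s)$. We may therefore freeze $H_a^u$ and $\nabla u$ at $x$ in Lemma 2.4, at an expected error of $O(s+\lambda s+\lambda\eta Rs)=O(s)+o(\lambda)$. The discount weights within a block differ by a factor $1+O(s^2)$, so replacing them by equal weights costs no more than this.

The planner has two options in a block. It can *steer*, using Lemma 3.2(a) with $p$ opposite to $\nabla u(x)$. The discounted average of the expected residuals in the block is then at most
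$$\max_{a=1,2}H_a^u(x)-\tfrac12\kappa_0\eta|\nabla u(x)|+o(\lambda)+O(s).\tag{16}$$
Or it can *hold* one controller $a$. By Lemma 3.2(b), the average is then at most
$$H_a^u(x)+2\delta\eta|\nabla u(x)|+o(\lambda)+O(s).\tag{17}$$
By (11), if at every $x$ one of these bounds is at most a number $b$, then $\hat V\le\Pi u+b$.

For (a), choose $x^*$ and $a^*$ with $c_{a^*}(x^*)=c_{\min}$. Put
$$u(x)=\frac A\eta\sqrt{\delta^2+|x-x^*|^2},\qquad A=\frac4{\kappa_0}\Big(\max_{x,a}c_a(x)-c_{\min}\Big).\tag{18}$$
For fixed $\delta$ we have $\lambda=O(1/\eta)$ and $H_a^u\le c_a+O(1/\eta)$.

If $|x-x^*|\ge\delta$, steer. Here $\eta|\nabla u(x)|\ge A/\sqrt2$, so (16) is at most $c_{\min}+o(1)$. Otherwise hold $a^*$. Then (17) is at most $c_{\min}+C\delta+o(1)$, with $C$ independent of $\delta$. On one period of the torus $u=o(1)$, so $\hat V\le c_{\min}+C\delta+o(1)$. Since $\hat V\ge c_{\min}$ and $\delta$ is arbitrary, (a) follows.

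For (b), let $U(x)=\cos2\pi x_1$ and $c_a=U-\mathcal L_aU$. Then $H_a^U=0$ for every $a$, and $V^*=U+o(1)$. Let $\varphi\ge0$ be smooth and periodic, with maximum 1 and support in $\{|\nabla U|\ge1\}$. Take
$$u=U-\beta\min(\eta,1)\varphi.$$
Outside the support of $\varphi$ we have $H_a^u=0$. On the support, $H_a^u\le C\beta\min(\eta,1)$, and $|\nabla u|\ge1/2$ if the constant $\beta>0$ is small. For small $\beta$, (16) is thus at most $o(1)$ everywhere. Hence $\hat V\le V^*-\beta\min(\eta,1)\varphi+o(1)$. ∎

To summarize, assume (2) and fix any dynamics with two different covariances. Then $\|\hat V-V^*\|_\infty\to0$ in probability for all Lipschitz costs **if and only if** $n/n_*\to\infty$. The table compares the exponents of $1/\Delta$ in the number of milestones.

| $d$ | Cells as wide as a step | Critical number $n_*$ | Sufficient by the bound of [1] |
|---|---|---|---|
| 1 | 0.5 | 0.7 | 1 |
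| 2 | 1 | 4/3 | 2 |
| 4 | 2 | 2.5 | 4 |
| 12 | 6 | 6.75 | 12 |

## 4 An example

A wrong value function might still produce a good policy. In this section we show that the policy can fail as well.

Fix $0<\delta<1/8$. Let $\chi\in[0,1]$ be a smooth periodic function of $x_1$ that equals 0 on the goal strip $|x_1|\le\delta$ and 1 for $2\delta\le|x_1|\le1/2$. There are three controllers, and only the third can propel the robot.

| Controller | Drift | Covariance | Cost rate |
|---|---|---|---|
| 1 | 0 | $I$ | $\chi$ |
| 2 | 0 | $2I$ | $\chi$ |
| 3 | $(M,0,\dots,0)$ | $I$ | 2 |

**Theorem 4.1** *Fix $M$ sufficiently large in terms of $\delta$. Assume (2) and $n/n_*\to0$. With overwhelming probability, at every state,*
$$V^*\le\delta+o(1),\qquad\hat V=o(1),\qquad V^{\hat\pi}\ge1-C\delta-o(1),$$
*where $C$ is an absolute constant.*

**Proof:** *Optimal cost.* Take a smooth periodic $\psi(x_1)$ with $\psi'=-1$ outside the goal strip, and let $u=2\psi/M$. For fixed $\delta$, we have $H_1^u=O(1/M)$ inside the strip and $H_3^u=O(1/M)$ outside it. Equation (10) gives $V^*\le O(1/M)+o(1)$.

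*Planned cost.* Take $u$ from (18) with $x^*=0$, and steer in every block. Since $\chi=0$ on $B(0,\delta)$ and $s=o(1/\eta)$, the bound (16) is at most $O(1/\eta)$ everywhere. Thus $0\le\hat V\le O(1/\eta)$.

*Use of controller 3.* Let $W=P_1\hat V$. Lemma 2.1 gives
$$\hat V\le\Delta+\Pi W+C\zeta\,\Pi|W-\Pi W|.$$
Cells are convex, so the Poincaré inequality gives $\|W-\Pi W\|_2\le\bar h\|\nabla W\|_2$. Multiplying by $\hat V$ and integrating over $\mathbb T$, we obtain
$$\int\hat V(\hat V-P_1\hat V)\le\|\hat V\|_\infty\big(\Delta+C\zeta\bar h\|\nabla W\|_2\big).$$
By Fourier series and the inequality $ve^{-2v}\le1-e^{-v}$, the left side is at least $\frac\Delta2\|\nabla W\|_2^2$. With (3), this gives $\|\nabla W\|_2^2\le O(1/\eta)+o(1)\|\nabla W\|_2$. Hence $\|\nabla W\|_2\to0$.

On a cell where $\hat\pi=3$, controller 3 is at least as good as controller 1, although its cost rate is higher by at least 1. These two controllers have the same covariance, so Lemma 2.1 gives
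$$\Delta\le C(\bar h+\Delta)\,\Pi|W-\Pi W|+2\,\Pi|W-P_3\hat V|$$
on that cell. The function $P_3\hat V$ is a translate of $W$ by distance $\Delta M$. Integrating,
$$\Delta\,|\{\hat\pi=3\}|\le\big(C(\bar h+\Delta)\bar h+2\Delta M\big)\|\nabla W\|_2=o(\Delta).$$
By Lemma 2.3(i), the true system under $\hat\pi$ uses controller 3 for expected discounted time $o(1)$.

*True cost.* Let $b=\int(1-\chi)\le4\delta$. Let $u(x_1)$ be the periodic solution of $u''/2=1-\chi-b$ with mean zero. Then $\|u\|_\infty\le C\delta$. Both $H_1^u$ and $H_2^u$ are at least $1-2b-u$, and $H_3^u$ is bounded. Equation (10) gives $V^{\hat\pi}\ge1-C\delta-o(1)$. ∎

The planner declines to pay for propulsion because, in its model, switching between two kinds of noise reaches the goal almost at once. The real robot merely diffuses.

## 5 Discussion

For Gaussian controllers with unequal covariances, and within the range (2), we determined the order of the number of random milestones that the method of [5] needs. Well above $n_*$, both the value and the policy are asymptotically correct. Well below it, the planned cost tends to a constant that does not depend on the dynamics. The proofs apply unchanged to ordinary state aggregation on the same cells, where $\nu_{K,a}$ is uniform.

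Two consequences matter in practice. First, reducing the time step can move a planner from the first regime to the second, even while its cells remain much smaller than a step. Second, more simulation does not repair the failure, which occurs with exact transition probabilities. Confidence sets that describe only sampling error shrink toward the same biased model.

Our results do not cover cells as large as a step, degenerate or state-dependent noise, or obstacles. When $n/n_*$ tends to a positive constant, we have shown that an error can persist, but we have not identified the limiting control problem.
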